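\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titlelabel{\thetitle.\quad}

\newcommand{\YEB}{\hat Y_i^{\mathrm{EB}}}
\newcommand{\mspe}{\mathrm{mspe}_J}
\newcommand{\MSPE}{\mathrm{MSPE}}
\newcommand{\ee}{\mathrm{e}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Jackknife Bias Bound\\
in the Transformed Fay-Herriot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive, skewed small area quantities are often predicted from a Fay-Herriot
model on the logarithmic scale. For such a model with measurement error in the
covariates, Mosaferi, Ghosh and Steorts state that a jackknife estimator of the
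mean squared prediction error (MSPE) has bias $O(m^{-1})$ with $m$ areas. We give
a short, self-contained proof based on one contraction argument and one
fourth-moment bound. The proof also determines the scope of the statement. It is
true, for every measurement error variance, when the estimator and its target are
built from the same covariate, which is the case that the original argument
treats. If the noisy covariate is substituted in the estimator alone, as in the
printed formulas, it is true if and only if the linear predictor of the area is
free of measurement error. In the remaining case we give a counterexample, and we
restore the order $O(m^{-1})$ by changing the leading term of the estimator.
\end{abstract}

\section{Introduction}\label{sec:intro}

A small area estimate is normally released together with a measure of its
uncertainty. For positive and skewed variables, such as government employment,
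the predictor is a nonlinear function of the estimated parameters, and resampling
is a convenient way to obtain such a measure. \citet*{mgs}, henceforth MGS, study
an empirical Bayes (EB) predictor $\YEB$ in a logarithmic Fay-Herriot model whose
covariates are observed with error. Their main result, Theorem 1, asserts under
six regularity conditions that their jackknife estimator satisfies
\begin{equation}\label{eq:claim}
E[\mspe(\YEB)\mid z_i]=\MSPE(\YEB)+O(m^{-1}).
\end{equation}
Here $z_i$ is the logarithm of the direct estimator in area $i$, and the MSPE is
conditional on $z_i$. The proof in MGS expands the parameter estimator and its
delete-one versions to third order by Householder's method, invokes a theorem of
\citet{jlw} to take expectations, and computes the terms of order $m^{-1}$.

\subsection{Our Contribution}

We show that none of these terms needs to be computed. The delete-one
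displacements of the parameter estimator sum to zero to first order, because the
scores sum to zero. This gives one inequality, Eq.~\eqref{eq:key}, that holds for
every sample, and taking its expectation finishes the proof. We need no bias
expansion, no outside result on $M$-estimators, and no decomposition of the MSPE.

One qualification is unavoidable. MGS define the leading term of the MSPE with the
true covariate $W_i$ and its estimator with the observed covariate $w_i$, but their
Taylor expansion treats the two as the same function of the parameters.
Theorem~\ref{thm:main} covers both covariates, and it proves \eqref{eq:claim}
whenever this identification is valid. Theorem~\ref{thm:noise} shows that the
statement as printed is false otherwise, and repairs the estimator. We also make
explicit two conventions on which the original proof relies: the true parameter is
an interior point, and its estimator is the root of the score equation next to it.

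Sec.~\ref{sec:model} sets out the model, and Sec.~\ref{sec:jack} contains the two
theorems. Sec.~\ref{sec:examples} verifies the conditions for the normal
likelihood, extends the result to its global maximizer, and gives a numerical
counterexample. Sec.~\ref{sec:dis} concludes.

\subsection{Prior Work}

Jackknife estimation of the MSPE was developed by \citet{jlw} and, for
area-specific leading terms, by \citet{lr}, whose argument MGS adapt. Those papers
aim at the finer order $o(m^{-1})$, for which the expansions are useful.
\citet{yl} introduced measurement error in the covariates of the area-level model,
and \citet{sm} studied the logarithmic model without it. \citet*{mgsu} show that
measurement error biases the predictor of MGS. They state a jackknife bound for a
modified predictor and refer to MGS for the method of proof.

Our tools are not new. Locating the consistent root by local inversion of the
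score goes back to \citet{foutz}, and \citet{reeds} analyzed the jackknife of that
root. The closest work in method is \citet{kuch}, who uses the Banach fixed point
theorem to obtain deterministic inequalities for smooth $M$-estimators, including
delete-one estimators. Related finite-sample bounds are given by \citet{giordano}
and \citet{lin}. What we add is a single majorant that is also valid on the samples
where the contraction fails, so that expectations can be taken directly.

\section{The Logarithmic Model with Measurement Error}\label{sec:model}

For areas $j=1,\dots,m$, we use the model from which MGS derive their predictor:
\begin{equation}\label{eq:model}
w_j=W_j+\eta_j,\qquad
\theta_j=W_j^\top\beta+\beta^\top\eta_j+\nu_j,\qquad
z_j=\theta_j+e_j .
\end{equation}
The errors $\eta_j\sim N_p(0,\Sigma_j)$, $\nu_j\sim N(0,\sigma_\nu^2)$ and
$e_j\sim N(0,\psi_j)$ are all independent. The vectors $W_j$ are fixed, and
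$\Sigma_j$ and $\psi_j>0$ are known. We observe the pairs $(z_j,w_j)$ and predict
$Y_i=\exp(\theta_i)$ for an area $i$ that stays fixed as $m$ grows.

Write $\phi=(\beta,\sigma_\nu^2)$ for the true parameter and $\tau=(b,t)$ for a
generic value. For a covariate $x$, equal to either $W_i$ or $w_i$, put
\begin{equation}\label{eq:hM}
\begin{gathered}
\gamma(\tau)=\frac{b^\top\Sigma_ib+t}{b^\top\Sigma_ib+t+\psi_i},\qquad
h(\tau)=\exp\Big\{\gamma(\tau)z_i+(1-\gamma(\tau))x^\top b
+\frac{\gamma(\tau)\psi_i}{2}\Big\},\\
M(\tau)=\big(\ee^{\gamma(\tau)\psi_i}-1\big)\,h(\tau)^2,
\end{gathered}
\end{equation}
and let $\gamma_i=\gamma(\phi)$. Given $z_i$, the variable $\theta_i$ is normal with
mean $\gamma_iz_i+(1-\gamma_i)W_i^\top\beta$ and variance $\gamma_i\psi_i$. Hence
\begin{equation}\label{eq:bayes}
h(\phi)=E(Y_i\mid z_i)\quad\text{and}\quad M(\phi)=\mathrm{Var}(Y_i\mid z_i)
\qquad\text{if } x^\top\beta=W_i^\top\beta \text{ almost surely.}
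\end{equation}

\subsection{Estimation of the Parameters}

Let $\ell_j(\tau)$ be the contribution of area $j$ to the negative log-likelihood.
We allow it to depend on both $z_j$ and $w_j$, and we denote derivatives in $\tau$
by primes. As in the proof in MGS, the estimator $\hat\phi$ and its delete-one
versions $\hat\phi_{(-j)}$ come from the respective equations
\begin{equation}\label{eq:score}
\sum_{k=1}^m\ell_k'(\tau)=0\qquad\text{and}\qquad\sum_{k\ne j}\ell_k'(\tau)=0 .
\end{equation}
The EB predictor is $\YEB=h(\hat\phi)$.

\subsection{Mean Squared Prediction Error}

\begin{definition}
$\MSPE(\YEB)=E[(\YEB-Y_i)^2\mid z_i]$.
\end{definition}

A remainder depending on $z_i$ is called $O(m^{-1})$ if its absolute value is at
most $R(z_i)/m$, where $R$ does not depend on $m$ and $E\,R(z_i)<\infty$. Each
conditional expansion below therefore implies its unconditional version.

\section{Jackknife Estimator of the MSPE}\label{sec:jack}

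In this section, we first prove the bias bound. We then determine the effect of
replacing $W_i$ by $w_i$.

\subsection{Order of the Bias}

The estimator of MGS is
\begin{equation}\label{eq:jack}
\mspe(\YEB)=M(\hat\phi)+\frac{m-1}{m}\sum_{j=1}^m
\Big[M(\hat\phi_{(-j)})-M(\hat\phi)+\{h(\hat\phi_{(-j)})-h(\hat\phi)\}^2\Big].
\end{equation}
We write $|\cdot|$ for the Euclidean norm and the operator norms it induces. The
letters $C$ and $c$ denote positive constants that do not depend on $m$, $j$ or the
sample. The conditions are numbered as in MGS.

\medskip
\noindent\textit{Condition 1.} The parameter space
$\Theta\subset\mathbb R^p\times[0,\infty)$ is compact, with $\phi$ in its interior.

\noindent\textit{Condition 2.} The estimators are the consistent roots of
\eqref{eq:score}. That is, each is a root in $\Theta$ nearest to $\phi$, or any
point of $\Theta$ if there is no such root, chosen measurably.

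\noindent\textit{Condition 3.} Almost surely, $\ell_j'$ and $\ell_j''$ exist.

\noindent\textit{Condition 4.} $E\,\ell_j'(\phi)=0$ for every $j$.

\noindent\textit{Condition 5.} Almost surely, $\ell_j''$ is continuous. The matrix
$H=m^{-1}\sum_jE\,\ell_j''(\phi)$ is invertible, and $|H^{-1}|\le C$.

\noindent\textit{Condition 6.} For some $\epsilon,\delta>0$, the moments of order
$4+\delta$ of $|\ell_j'(\phi)|$, $|\ell_j''(\phi)|$ and
$\sup_{|\tau-\phi|\le\epsilon}|\ell_j'''(\tau)|$ are bounded uniformly in $j$.

\medskip
Condition 2 only names the root, which MGS obtain by iterating from the initial
value $\phi$. No rate of convergence is assumed, and consistency itself follows
from the proof. Condition 5 is weaker than its counterpart in MGS, where the
individual matrices $E\,\ell_j''(\phi)$ must be uniformly positive definite.

\begin{theorem}\label{thm:main}
Under Conditions 1--6, for either choice of $x$,
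\[
E[\mspe(\YEB)\mid z_i]=\MSPE(\YEB)+\Delta_i+O(m^{-1}),
\]
where $\Delta_i=E[M(\phi)-\{h(\phi)-Y_i\}^2\mid z_i]$. If $x=W_i$, or if $x=w_i$
and $\beta^\top\Sigma_i\beta=0$, then $\Delta_i=0$ and \eqref{eq:claim} holds.
\end{theorem}

\begin{proof}
Put $g_j=H^{-1}\ell_j'$ and $S=m^{-1}\sum_jg_j$, so that $E\,S'(\phi)=I$. Shrink
$\epsilon$ so that the ball $|\tau-\phi|\le\epsilon$ lies in $\Theta$. By
Conditions 5 and 6 and the mean value inequality, $|g_j|$, $|g_j'|$ and $|g_j''|$
are bounded on this ball by a function $K_j\ge1$ of $(z_j,w_j)$, free of $m$, with
$EK_j^{4+\delta}\le C$. Define
\[
D=|S(\phi)|+|S'(\phi)-I|+\frac1m\Big|\sum_j(K_j-EK_j)\Big|
+\frac1m\Big(\sum_jK_j^2\Big)^{1/2}.
\]

First, we bound the fourth moment of $D$. Let $E_i$ denote expectation given
$(z_i,w_i,\theta_i)$. Each of the first three terms of $D$ is the norm of an
average of independent centered summands, the $j$th of norm at most $CK_j$. Set
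the $i$th summand aside. To each coordinate of the rest, apply the inequality
$E(\sum X_j)^4\le3m\sum EX_j^4$ for at most $m$ independent centered variables,
which follows by expanding the power. The fourth power of the last term of $D$ is
at most $m^{-3}\sum_jK_j^4$. Hence
\begin{equation}\label{eq:moment}
E_iD^4\le CK_i^4\,m^{-2}.
\end{equation}

Second, with $d_j=\hat\phi_{(-j)}-\hat\phi$, we show that for every sample
\begin{equation}\label{eq:key}
|\hat\phi-\phi|^2+|\hat\phi-\phi+S(\phi)|+\sum_j|d_j|^2+\Big|\sum_jd_j\Big|
\le CmD^4 .
\end{equation}
Let $\kappa=1+\sup_jEK_j$ and $\rho=\min\{\epsilon,1/(4\kappa)\}$, and let $U$ be
the ball $|\tau-\phi|\le\rho$. Since $\Theta$ is bounded, the left side of
\eqref{eq:key} is at most $Cm+D$, which settles the case $D>\rho/2$. So let
$D\le\rho/2$. As $K_j\ge1$ gives $mD^2\ge1$, it suffices to bound each of the four
terms by $CD^2$.

Put $T_0(\tau)=\tau-S(\tau)$, and $T_j=T_0+g_j/m$ for $j\ge1$. We have
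$m^{-1}\sum_jK_j\le\kappa$, so $|S''|\le\kappa$ on $U$. Thus, for $0\le j\le m$ and
$\tau\in U$,
\begin{equation}\label{eq:contr}
|T_j(\phi)-\phi|\le D\le\rho/2,\qquad
|T_j'(\tau)|\le D+\kappa|\tau-\phi|\le1/2 .
\end{equation}
Each $T_j$ is therefore a contraction of $U$ into itself. Its fixed point is the
only root in $U$ of the corresponding equation in \eqref{eq:score}, so it is
$\hat\phi$ for $j=0$ and $\hat\phi_{(-j)}$ otherwise. In particular,
\begin{equation}\label{eq:roots}
S(\hat\phi)=0,\qquad S(\hat\phi+d_j)=g_j(\hat\phi+d_j)/m .
\end{equation}
By \eqref{eq:contr} for $T_0$, we have
$|\tau_1-\tau_2|\le2|S(\tau_1)-S(\tau_2)|$ on $U$. This gives
$|\hat\phi-\phi|\le2D$ and $|d_j|\le2K_j/m$, whence $\sum_j|d_j|^2\le4D^2$. By
\eqref{eq:contr} again,
\[
|\hat\phi-\phi+S(\phi)|=|T_0(\hat\phi)-T_0(\phi)|\le(D+2\kappa D)\,2D .
\]
For the last term, linearize the second equation of \eqref{eq:roots} at $\hat\phi$:
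\[
|S'(\hat\phi)d_j-g_j(\hat\phi)/m|\le\kappa|d_j|^2+K_j|d_j|/m\le CK_j^2/m^2 .
\]
Sum over $j$. The terms $g_j(\hat\phi)/m$ add up to $S(\hat\phi)=0$, and
$|S'(\hat\phi)-I|\le1/2$. Hence $|\sum_jd_j|\le CD^2$, which proves \eqref{eq:key}.

Finally, let $f(\tau)=M(\tau)-\{h(\tau)-Y_i\}^2$. Each of $h$, $M$ and $f$ is a
linear combination of exponentials of affine functions of $(z_i,w_i,\theta_i)$,
with coefficients smooth in $\tau$. On the convex hull of $\Theta$, these functions
and their first two derivatives are thus bounded by
$L=C\exp\{C(|z_i|+|w_i|+|\theta_i|)\}\ge1$, which has finite moments of all orders.
The $j$th bracket in \eqref{eq:jack} is within $2L^2|d_j|^2$ of $M'(\hat\phi)d_j$,
and $f(\hat\phi)$ is within $L|\hat\phi-\phi|^2$ of
$f(\phi)+f'(\phi)(\hat\phi-\phi)$. So \eqref{eq:key} gives
\[
\big|\mspe(\YEB)-(\YEB-Y_i)^2-f(\phi)+f'(\phi)S(\phi)\big|\le CL^2mD^4 .
\]
Under $E_i$, both $f$ and $L$ are fixed, and $E_iS(\phi)=g_i(\phi)/m$ by
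Condition 4. By \eqref{eq:moment},
\[
\big|E_i[\mspe(\YEB)-(\YEB-Y_i)^2]-f(\phi)\big|\le CL^2K_i^4/m .
\]
H\"older's inequality shows that $E(L^2K_i^4)<\infty$, so taking the expectation
given $z_i$ proves the expansion. In the two cases named in the theorem,
$x^\top\beta=W_i^\top\beta$ almost surely, and \eqref{eq:bayes} gives $\Delta_i=0$.
\end{proof}

\begin{remark}\label{rem:model}
The expansion uses only two features of \eqref{eq:model}: the areas are
independent, and $(z_i,w_i,\theta_i)$ is normal. It therefore also covers the
reading of \eqref{eq:claim} in which $w_i$ replaces $W_i$ on both sides. There
$x=w_i$, and the MSPE is computed as if $\theta_i$, given the data, were
$N(\gamma_iz_i+(1-\gamma_i)w_i^\top\beta,\gamma_i\psi_i)$. \citet*{mgsu} derive this
law from a flat prior on $W_i$. Under it, $h(\phi)$ and $M(\phi)$ are the mean and
variance of $Y_i$ given $(z_i,w_i)$, so $\Delta_i=0$ for every $\Sigma_i$.
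\end{remark}

\begin{remark}
The proof does not use that $\ell_j'$ is a gradient. It applies to any estimating
equations that satisfy the conditions, including the moment equations in Sec.~2.1
of MGS whenever they do. Some link between $\hat\phi$ and the equations is needed,
however. With $x=W_i$, add $m^{-1/2}$ to every estimate of $\sigma_\nu^2$. This
preserves consistency and the $d_j$, but the last step of the proof then produces
the extra bias $m^{-1/2}E[\partial_tf(\phi)\mid z_i]=m^{-1/2}\partial_tM(\phi)$,
which vanishes for only one value of $z_i$.
\end{remark}

\subsection{Effect of the Observed Covariate}

We now take $x=w_i$ in the model \eqref{eq:model}. Let $h_0$ and $M_0$ be the
functions in \eqref{eq:hM} with $\Sigma_i$ replaced by zero, and define
\[
\widetilde M(\tau)=M_0(\tau)+\{h(\tau)-h_0(\tau)\}^2 .
\]
This function does not involve $W_i$, and it equals $M$ when $\Sigma_i=0$.

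\begin{theorem}\label{thm:noise}
Let $x=w_i$, and suppose that Conditions 1--6 are satisfied.
\begin{itemize}
\item[(a)] If $\beta^\top\Sigma_i\beta>0$, then $\Delta_i\ne0$ for all but at most
two values of $z_i$, so \eqref{eq:claim} fails.
\item[(b)] If $M$ is replaced by $\widetilde M$ in \eqref{eq:jack}, then
\eqref{eq:claim} holds for every $\Sigma_i$, with the same predictor $\YEB$.
\end{itemize}
\end{theorem}

\begin{proof}
First, regress the normal variables $\log h(\phi)$ and $\theta_i$ on $z_i$. This
gives $h(\phi)=\ee^{a_1z_i}P$ and $Y_i=\ee^{a_2z_i}Q$, where the lognormal pair
$(P,Q)$ is independent of $z_i$, and
\[
a_2=\gamma_i,\qquad
a_1=\gamma_i+(1-\gamma_i)\,\beta^\top\Sigma_i\beta/\mathrm{Var}(z_i)>a_2 .
\]
With $u=\ee^{(a_1-a_2)z_i}$, we obtain
\[
\ee^{-2a_2z_i}\Delta_i=(\ee^{\gamma_i\psi_i}-2)E(P^2)\,u^2+2E(PQ)\,u-E(Q^2).
\]
The right side is a nonzero polynomial in $u$ of degree at most two, and it does
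not depend on $m$. This proves (a).

Second, $\theta_i=w_i^\top\beta+\nu_i$, with $w_i$ independent of $(\nu_i,e_i)$.
Hence $h_0(\phi)$ and $M_0(\phi)$ are the mean and variance of $Y_i$ given
$(z_i,w_i)$, and so $\widetilde M(\phi)=E[\{h(\phi)-Y_i\}^2\mid z_i,w_i]$. The
function $\widetilde M$ is a combination of exponentials of the same kind as $M$.
The proof of Theorem~\ref{thm:main} therefore applies to it, now with $\Delta_i=0$.
\end{proof}

\begin{remark}
MGS also write the link as $\theta_j=W_j^\top\beta+\nu_j$, and they simulate from
that version. Part (a) holds there too, by Remark~\ref{rem:model} and the same
proof with $a_1=\gamma_i>a_2=\sigma_\nu^2/(\sigma_\nu^2+\psi_i)$. Part (b) is
asserted only for \eqref{eq:model}.
\end{remark}

\section{Examples}\label{sec:examples}

In this section, we check the conditions in the standard case and then evaluate
the limiting bias in one instance. Neither step is used in Sec.~\ref{sec:jack}.

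\subsection{The Normal Likelihood}

Let $V_j(\tau)=b^\top\Sigma_jb+t+\psi_j$. Up to a constant, the negative
log-likelihood of $z_j$ is
\[
\ell_j(\tau)=\tfrac12\log V_j(\tau)+(z_j-W_j^\top b)^2/\{2V_j(\tau)\}.
\]

\begin{proposition}\label{prop:mle}
Suppose that Condition 1 holds, that $W_j$, $\Sigma_j$, $\psi_j$ and $1/\psi_j$ are
bounded, and that $m^{-1}\sum_jW_jW_j^\top\ge cI$. Then Conditions 3--6 hold.
Moreover, Theorems~\ref{thm:main} and \ref{thm:noise} remain true if, in place of
Condition 2, $\hat\phi$ and $\hat\phi_{(-j)}$ maximize their likelihoods over
$\Theta$.
\end{proposition}

\begin{proof}
On the convex hull of $\Theta$, the first three derivatives of $\ell_j$ are bounded
by $C(1+z_j^2)$. This gives Conditions 3 and 6, and we take $K_j$ to be a large
multiple of this bound. With $v=V_j(\phi)/V_j(\tau)$,
\[
2E\{\ell_j(\tau)-\ell_j(\phi)\}=\{W_j^\top(b-\beta)\}^2/V_j(\tau)+v-1-\log v .
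\]
This is smallest at $\tau=\phi$, which gives Condition 4. Furthermore,
\[
v-1-\log v\ge c\{V_j(\tau)-V_j(\phi)\}^2,\qquad
|t-\sigma_\nu^2|\le|V_j(\tau)-V_j(\phi)|+C|b-\beta| .
\]
So $\Lambda(\tau)=m^{-1}\sum_j\{\ell_j(\tau)-\ell_j(\phi)\}$ satisfies
$E\Lambda(\tau)\ge c_0|\tau-\phi|^2$ for some constant $c_0>0$. Letting
$\tau\to\phi$ gives $H\ge2c_0I$, and hence Condition 5.

For the maximizers, let $A=\{\tau\in\Theta:|\tau-\phi|\ge\rho\}$. Choose a finite
set $N\subset A$ that comes within $c_0\rho^2/(2\kappa)$ of every point of $A$, and
put
\[
D_*=D+\sum_{\tau\in N}|\Lambda(\tau)-E\Lambda(\tau)| .
\]
The new terms are again norms of centered averages, so \eqref{eq:moment} holds for
$D_*$. If $D_*\le1$, then $\Lambda$ is $\kappa$-Lipschitz, and so
$\Lambda\ge c_0\rho^2/2-D_*$ on $A$. Deleting the $j$th summand changes $\Lambda$ by
at most $CK_j/m\le CD_*$. Thus, when $D_*$ is below a small constant, the full and
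delete-one criteria are all positive on $A$ and zero at $\phi$. Their minimizers
are then interior to $U$, so they are the roots in \eqref{eq:roots}, and
\eqref{eq:key} holds with right side $CmD_*^4$. For larger $D_*$, the same bound
follows from the boundedness of $\Theta$. The rest of the proofs is unchanged.
\end{proof}

\subsection{A Numerical Counterexample}

Take $p=1$, $W_j=\Sigma_j=\beta=\sigma_\nu^2=1$, $\psi_j=2$ and $x=w_i$.
Proposition~\ref{prop:mle} applies. The areas are identically distributed, so each
$E\,\ell_j''(\phi)$ equals $H$, and Condition 5 also holds in the form required by
MGS. Here $\gamma_i=1/2$, $h(\phi)=\exp\{w_i+(\nu_i+e_i+1)/2\}$ and
$Y_i=\exp(w_i+\nu_i)$, so
\[
E\,h(\phi)^2=\ee^{13/2},\qquad E\,h(\phi)Y_i=\ee^{47/8},\qquad EY_i^2=\ee^{6}.
\]
By \eqref{eq:moment} and \eqref{eq:key}, $\YEB\to h(\phi)$ in mean square.
Theorem~\ref{thm:main} then gives
\[
\lim_{m\to\infty}\frac{E[\mspe(\YEB)]}{E[\MSPE(\YEB)]}
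=\frac{\ee-1}{1-2\ee^{-5/8}+\ee^{-1/2}}\approx3.2 .
\]
The printed statement therefore fails even after averaging over $z_i$.

\section{Discussion}\label{sec:dis}

The order $O(m^{-1})$ has a simple source. The plug-in term already has bias of
this order, and the jackknife sum in \eqref{eq:jack} is itself no larger in mean.
In particular, our proof is unaffected if the correction
$M(\hat\phi_{(-j)})-M(\hat\phi)$ is given the opposite, more usual, sign. The same
observation explains Theorem~\ref{thm:noise}. Every jackknife replicate uses the
same $w_i$, so the error in $w_i$ has to be accounted for in the leading term.

Our argument bounds the total bias. It does not identify the coefficient of
$m^{-1}$, and so it does not replace the $o(m^{-1})$ analyses of \citet{jlw} and
\citet{lr}. We have not treated the separate bootstrap result of MGS.

\begin{thebibliography}{99}

\bibitem[Foutz(1977)]{foutz}
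Foutz, R.~V. 1977. On the unique consistent solution to the likelihood equations.
\textit{Journal of the American Statistical Association,} 72: 147--148.

\bibitem[Giordano et~al.(2019)]{giordano}
Giordano, R., Stephenson, W., Liu, R., Jordan, M.~I. and Broderick, T. 2019.
A Swiss army infinitesimal jackknife. \textit{Proceedings of AISTATS 2019.}
arXiv:1806.00550.

\bibitem[Jiang et~al.(2002)]{jlw}
Jiang, J., Lahiri, P. and Wan, S.-M. 2002. A unified jackknife theory for
empirical best prediction with M-estimation. \textit{The Annals of Statistics,}
30 (6): 1782--1810.

\bibitem[Kuchibhotla(2018)]{kuch}
Kuchibhotla, A.~K. 2018. Deterministic inequalities for smooth M-estimators.
arXiv:1809.05172.

\bibitem[Lin et~al.(2024)]{lin}
Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. 2024. When is it worthwhile
to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

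\bibitem[Lohr and Rao(2009)]{lr}
Lohr, S.~L. and Rao, J.~N.~K. 2009. Jackknife estimation of mean squared error of
small area predictors in nonlinear mixed models. \textit{Biometrika,} 96: 457--468.

\bibitem[{Mosaferi et~al.(2021)Mosaferi, Ghosh and Steorts}]{mgs}
Mosaferi, S., Ghosh, M. and Steorts, R.~C. 2021. Transformed Fay-Herriot model with
measurement error in covariates. arXiv:2103.04025.

\bibitem[{Mosaferi et~al.(2023)Mosaferi, Ghosh and Sugasawa}]{mgsu}
Mosaferi, S., Ghosh, M. and Sugasawa, S. 2023. An unbiased predictor for skewed
response variable with measurement error in covariate. arXiv:2308.11081.

\bibitem[Reeds(1978)]{reeds}
Reeds, J.~A. 1978. Jackknifing maximum likelihood estimates.
\textit{The Annals of Statistics,} 6 (4): 727--739.

\bibitem[Slud and Maiti(2006)]{sm}
Slud, E.~V. and Maiti, T. 2006. Mean-squared error estimation in transformed
Fay--Herriot models. \textit{Journal of the Royal Statistical Society: Series B,}
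68 (2): 239--257.

\bibitem[Ybarra and Lohr(2008)]{yl}
Ybarra, L.~M.~R. and Lohr, S.~L. 2008. Small area estimation when auxiliary
information is measured with error. \textit{Biometrika,} 95 (4): 919--931.

\end{thebibliography}

\end{document}
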